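# Learning Optimal Robust Subsidies for an Unknown Irrational Agent in Principal-Agent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal subsidizes actions in a Markov decision process (MDP), and an agent answers with any policy within $\epsilon$ of its own optimum. Hu and Tao computed the best payoff that a fully informed principal can guarantee, and asked what happens when the agent's reward or tolerance is unknown. These parameters cannot in general be recovered from behavior, and neither can the optimal subsidy.

We prove that the informed principal's exact guarantee can nevertheless be learned. We give a polynomial-time algorithm that knows neither reward function, nor the transitions, nor $\epsilon$. Over $T$ episodes, its regret is $\tilde O(T^{3/5})$ against every adaptive $\epsilon$-incentive-compatible agent, uniformly in $\epsilon$. The size of the MDP enters only through a polynomial factor. The exponent $3/5$ is optimal already for one state and two actions. If a fixed tolerance $\epsilon>0$ is revealed, the regret falls to $\tilde O(\sqrt T)$. If an unknown tolerance is respected only on average across episodes, linear regret is unavoidable.

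## 1 Introduction

A government that subsidizes firms, or a designer who rewards a trained system, cannot count on exact optimization by the recipient. Hu & Tao (2026) model this with a *globally $\epsilon$-incentive-compatible* ($\epsilon$-IC) agent in an MDP, and reduce the design of robust subsidies to a one-dimensional concave program. The program takes as input the agent's reward and its tolerance $\epsilon$, which are the quantities a principal is least likely to know. They leave the learning problem open.

A small example shows the difficulty. An agent can work, which gives the principal $1$ and the agent $0$, or shirk, which gives the principal $0$.

- One agent values shirking at $3/4$ and has $\epsilon=1/16$. The optimal robust subsidy for work is $7/8$.
- Another values shirking at $0$ and has $\epsilon=9/16$. The optimal robust subsidy is $3/4$.

Offering $3/4$ to the first agent guarantees nothing. Yet the two agents can respond identically to every offer, forever (Section 5). So the principal cannot proceed by estimating the agent and solving the resulting model. This leads to our question:

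> *Can a principal who knows nothing about an irrational agent earn as much as a fully informed principal can guarantee, and how quickly?*

**Our Contributions** We show that it can, and determine the optimal dependence on $T$ up to logarithms.

The starting point is Lemma 3.1. It bounds the principal's shortfall by a linear function of its subsidy error, with an *observable* slope, plus one scalar product term. The linear part is controlled by a simple update: lower the subsidy on what the agent did, and raise it on what the principal wanted. Lemma 3.2 makes the product term *quadratic* in the error of a single parameter. Only this parameter must be searched, however large the MDP is.

Theorem 4.1 builds on this to obtain regret $\tilde O(S^2A^{3/2}H^3T^{3/5})$ with $S$ states, $A$ actions and horizon $H$, when everything else is unknown. Theorem 4.4 gives $\tilde O(\sqrt T)$ for a fixed known $\epsilon>0$.

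Theorem 5.1 gives the matching lower bound $\Omega(T^{3/5})$. Its instances have $\epsilon\ge1/16$, so not knowing *how irrational* the agent is provably raises the regret exponent. Theorem 5.2 shows that the per-episode IC constraint cannot be relaxed to an average one.

**Related work** Learning to pay an unknown agent has been studied for exact optimizers (Scheid et al., 2024) and for learning agents whose deviations die out (Liu & Ratliff, 2025; Zhang et al., 2025). Lin & Chen (2024) show that, with known utilities, an agent with average regret $\epsilon$ costs the principal $O(\sqrt\epsilon)$ per round relative to a rational agent. For a fixed $\epsilon$, such comparisons determine the total payoff only up to a term linear in $T$. Our benchmark is the exact robust value of each instance. W. Zhang (2026) treats an unknown rationality level under quantal response, where the agent follows a parametric law.

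Two lines of work are closest to ours.

*Learning a maximin value.* Gan et al. (2023) study robust Stackelberg equilibria, which they learn from noisy observations of utilities. Bacchiocchi et al. (2025) learn robust hidden-action contracts by discretizing the contract space, so their regret exponent tends to $1$ with the dimension. Our regret notion is that of robust bandits (Kosoy, 2025). The efficient learner of Kosoy & Pathak (2026) handles affine equality constraints, which do not cover the $\epsilon$-IC constraint.

*Gradient methods on payments.* Zhang et al. (2025) learn utilities by gradient descent on payments, and our preliminary phase uses a one-dimensional version of their idea. For hidden-action contracts with exact best responses, Ai et al. (2026) run one stochastic approximation per point of a grid in Minty coordinates, under a UCB master. Our algorithm has the same architecture, and Lemma 3.2 is a change of coordinates in the same spirit. Their regret with $n$ outcomes is of order $T^{n/(n+1)}$. Here responses are adversarial, and Lemma 3.1 is what makes a one-dimensional grid sufficient.

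## 2 Problem Formulation

**The Principal-Agent MDP Model** There are $S$ states, $A$ actions, steps $h=0,\dots,H-1$, a fixed initial state and a transition kernel $P$. We write $z=(s,a,h)$ and $d=SAH$. The rewards are $r_P,r_A\in[0,1]^d$. Let $M$ be the polytope of occupancy measures of all policies, including randomized and history-dependent ones. The *reachability* of $z$ is $\omega(z)=\max_{\mu\in M}\mu(z)$.

**Subsidy Scheme and Value Functions** A subsidy scheme is a vector $p\in\mathbb R^d_{\ge0}$. The principal's value, the agent's value and the social welfare are
$$V_P^p(\mu)=\langle\mu,r_P-p\rangle,\qquad V_A^p(\mu)=\langle\mu,r_A+p\rangle,\qquad W(\mu)=\langle\mu,r_P+r_A\rangle .$$
Fix a welfare-maximizing Markov policy, with occupancy measure $\mu^*$. The agent's *loss* from $\mu$ is $\max_{\nu\in M}V_A^p(\nu)-V_A^p(\mu)$. We call $\mu$ **$\epsilon$-IC** if this loss is at most $\epsilon$.

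Let $g(s,a,h)=\overline V_A(s,h)-\overline Q_A(s,a,h)\in[0,H]$, where $\overline V_A,\overline Q_A$ are the agent's optimal value functions without subsidies.

**Optimization Objective** The informed principal's guarantee is
$$\mathrm{OPT}=\sup_{p\ge0}\ \min\{V_P^p(\mu):\mu\text{ is $\epsilon$-IC under }p\}.$$
Define
$$G(y)=\min_{\mu\in M}\big\{\langle\mu,r_P\rangle+(1-y)(W(\mu^*)-W(\mu))\big\},\qquad f(y)=G(y)-\frac{1-y}{y}\,\epsilon .$$

**Theorem 2.1** (Hu & Tao, 2026, Theorem 4.1, with $y=1-x$). $\mathrm{OPT}=\sup_{0<y\le1}f(y)$.

The parameter $y$ is the agent's share of welfare under their scheme. The next lemma collects the properties we need. They are largely implicit in their analysis, and Appendix A.2 gives a proof.

**Lemma 2.2.**

*(a) $G$ is nonincreasing and $2H$-Lipschitz on $[0,1]$, with values in $[0,H]$. There is $y^*\in[\min\{1,\sqrt{\epsilon/(2H)}\},1]$ such that $f(y)\ge \mathrm{OPT}-2H(y-y^*)$ for all positive $y\in[y^*,1]$.*

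*(b) For each $y\in(0,1]$ there are a scheme $p_y\ge0$ and a constant $c_y$ such that*
$$V_A^{p_y}(\mu)=yW(\mu)+c_y\ \ \forall\mu\in M,\qquad V_P^{p_y}(\mu^*)=G(y),\qquad \|p_y-g\|_\infty\le2Hy .$$

**Learning Protocol** The principal knows only $S,A,H,T$. In episode $t$ it posts $p_t$. The agent then chooses any policy whose occupancy measure $\mu_t$ is $\epsilon$-IC under $p_t$. This choice may depend on the whole past and on the principal's algorithm.

The principal observes the trajectory, with indicator vector $\tau_t\in\{0,1\}^d$. At each visited $z$ it receives a fresh sample from a fixed distribution on $[0,1]$ with mean $r_P(z)$. It never observes the agent's reward or policy. If $R_t$ is its realized reward minus its payments, its regret is
$$\mathrm{Reg}(T)=T\cdot\mathrm{OPT}-\sum_{t\le T}R_t .$$
Throughout, $\delta\in(0,1)$ is a confidence parameter, $L=\lceil\ln(20SdT/\delta)\rceil$ and $m=\lceil T^{1/5}\rceil$. The notation $O(\cdot)$ hides only absolute constants.

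## 3 Warm-Up: A Single Episode

We first compare an arbitrary scheme with $p_y$, using the agent's response.

**Lemma 3.1** (Comparison inequality). *Let $\mu$ be $\epsilon$-IC under $p$. For all $y\in(0,1]$, $\theta\in[0,1]$, $\bar\mu\in M$ and $\Gamma\ge V_P^p(\mu^*)$,*
$$y\big(f(y)-V_P^p(\mu)\big)\le\big\langle\mu-(1-\theta)\bar\mu,\ p-p_y\big\rangle+(y-\theta)\big(G(y)-\Gamma\big)+y(1-\theta)\big(\Gamma-V_P^p(\bar\mu)\big).$$

*Proof.* Let $\Delta=p-p_y$ and $\Psi(\nu)=yV_P^p(\nu)+\langle\nu,\Delta\rangle$. Lemma 2.2(b) gives $V_A^p(\nu)=yW(\nu)+c_y+\langle\nu,\Delta\rangle$. Since $W=V_P^p+V_A^p$, this says that $\Psi=(1-y)V_A^p-c_y$. The IC constraint therefore implies
$$\Psi(\mu)\ge\theta\,\Psi(\mu^*)+(1-\theta)\Psi(\bar\mu)-(1-y)\epsilon .$$
As $\langle\mu^*,\Delta\rangle=G(y)-V_P^p(\mu^*)$, we have
$$\Psi(\mu^*)=G(y)-(1-y)V_P^p(\mu^*)\ge y\Gamma+G(y)-\Gamma .$$
Also $\Psi(\bar\mu)=y\Gamma-y(\Gamma-V_P^p(\bar\mu))+\langle\bar\mu,\Delta\rangle$. Substitute both and use $yf(y)=yG(y)-(1-y)\epsilon$. $\square$

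Suppose for now that $P$ and $r_P$ are known. Take $\bar\mu$ to be the principal's favorite response to $p$, and $\Gamma=V_P^p(\bar\mu)$. The last term then vanishes. The first is the regret term of online linear optimization, and $\tau_t-(1-\theta)\bar\mu$ is an unbiased estimate of its slope. The unknown $\mu^*$ has disappeared.

It remains to choose $\theta$. A constant guess for $y$ leaves a first-order error in the middle term. We do better by letting $\theta$ decrease with $\Gamma$. Define
$$\theta_k(\Gamma)=\min\{1,\ ke^{-\Gamma/(4H)}\},\qquad \chi(y)=y\,e^{G(y)/(4H)} .$$

**Lemma 3.2.** *If $k\le\chi(y)\le e^{\iota}k$, then $(y-\theta_k(\Gamma))(G(y)-\Gamma)\le yH\iota^2$ for every $\Gamma\in\mathbb R$.*

*Proof.* We may decrease $\iota$ until $\chi(y)=e^\iota k$. With $x=G(y)-\Gamma$, we have $\theta_k=\min\{1,ye^{x/(4H)-\iota}\}$. The product is nonpositive if $x\le0$, and also if $x>0$ and $\theta_k=1$. Otherwise it is at most $y(\iota-\frac{x}{4H})x\le yH\iota^2$. $\square$

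We search over the grid $k_j=((1+1/m)^j-1)/m$ for $j=1,\dots,J$, where $J$ is the last index with $k_J\le2$. Note that $J=O(mL)$ and $k_j\ge j/m^2$. Appendix A.3 proves that this grid is fine enough.

**Lemma 3.3.** *Either $f(1)\ge\mathrm{OPT}-4H/m^2$, or there are $j\le J$ and $y\in(0,1]$ with*
$$f(y)\ge\mathrm{OPT}-\frac{4H}{m^2},\qquad k_j\le\chi(y)\le e^{1/m}k_j,\qquad \frac{k_j}{2}\le y\le2k_j,\qquad \epsilon\le2Hy^2 .$$

This explains the exponent. The grid costs about $T/m^2$, searching it costs about $\sqrt{mT}$, and these balance at $T^{3/5}$.

## 4 Optimal Learning against Globally $\epsilon$-IC Agents

**Theorem 4.1.** *There is a deterministic algorithm with inputs $S,A,H,T,\delta$ such that, for every MDP, every $\epsilon\ge0$ and every $\epsilon$-IC agent, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)=O\big(S^2A^{3/2}H^3L^2\,T^{3/5}\big).$$
*It uses $O(S^2AH+mL)$ arithmetic operations per episode.*

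Two obstacles separate this from the warm-up. First, $P$ is unknown, and the agent need not follow the policy whose occupancy measure we must estimate. Second, Lemma 3.1 must be divided by $y$, which can be as small as order $T^{-2/5}$. We handle the first with a moving comparator. We handle the second by confining each learner to a narrow box around $p_y$.

### 4.1 The Subsidy Learner

Let $K=160H\sqrt{Hd}$. A learner is given vectors $\ell,w$ and a rule for choosing $\theta$. It keeps its scheme in the box $\prod_z[\ell(z),\ell(z)+2Kw(z)]$, starting from $p_1=\ell$. In its own $i$-th episode it does the following.

1. **Estimate.** From its earlier episodes, form the visit counts $N_i(z)$, empirical rewards $\hat r_i$ and empirical transitions $\hat P_i$. Set
$$\kappa_i(z)=\min\Big\{1,4\sqrt{\tfrac{SL}{N_i(z)}}\Big\},\qquad \tilde r_i=\hat r_i+2H\kappa_i,\qquad \tilde P_i(s'|z)=\Big(\sqrt{\hat P_i(s'|z)}-\sqrt{\tfrac{L}{N_i(z)}}\Big)_+^2 .$$
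At an unvisited $z$, use $\kappa_i=1$, $\hat r_i=0$ and $\tilde P_i=0$.

2. **Plan.** Run backward induction with reward $\tilde r_i-p_i$ and the substochastic kernel $\tilde P_i$, where missing mass ends the episode. Let $\bar\pi_i$ be an optimal policy. Let $\Gamma_i$ be its value and $\tilde\mu_i$ its occupancy measure in this model.

3. **Post.** Choose $\theta_i\in[0,1]$ by the given rule, post $p_i$, and observe $\tau_i$.

4. **Update.** Let $u_i=\tau_i-(1-\theta_i)\tilde\mu_i$. With $0/0=0$, obtain $p_{i+1}(z)$ by clipping the following number to the box:
$$p_i(z)-2Kw(z)\,\frac{u_i(z)}{\sqrt{\sum_{i'\le i}u_{i'}(z)^2}} .$$

The box is allowed to be wider at triples that are hard to reach.

**Definition 4.1.** *Let $y\in(0,1]$, $\varrho\ge y/2$ and $w^\circ(z)=\min\{1,\varrho/\sqrt{\omega(z)}\}$. The pair $(\ell,w)$ is a $(y,\varrho)$-window if, coordinatewise,*
$$w^\circ/2\le w\le\min\{1,2w^\circ\},\qquad 0\le\ell\le H,\qquad 0\le p_y-\ell\le32Hw .$$

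Whenever $\ell\le H$ and $w\le1$, both $|R_i|$ and $\mathrm{OPT}-R_i$ are at most $3KH$.

**Proposition 4.2.** *Let $\Lambda=c\,dK\sqrt S$ for a sufficiently large absolute constant $c$. Suppose a learner has a $(y,\varrho)$-window, and each episode is assigned to it or not according to the past. With probability at least $1-\delta/2$, for all $0\le n'<n$ such that it runs at least $n$ episodes,*
$$\sum_{i=n'+1}^{n}\Big[y\big(f(y)-R_i\big)-(y-\theta_i)\big(G(y)-\Gamma_i\big)\Big]\le\Lambda\big(\varrho\sqrt{nL}+L\big).$$

*Proof Sketch.* Using the estimated model in Lemma 3.1 costs at most $(1-\theta_i)\langle\tilde\mu_i,e_i\rangle$, where $e_i=K\kappa_iw$. This error lies along a policy that may never be played. We compare the updates with $p_y+e_i$ in place of $p_y$. This converts the error exactly into $\langle\tau_i,e_i\rangle$, which lies along the observed trajectory and so has a small sum. The full proof is in Appendix A.4. $\square$

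### 4.2 Finding a Window

The agent's policy is nearly optimal for the true $P$, so the principal can pay the agent to explore. Let $n_0=Lm^3$. For each $z=(s,a,h)$, run the following block of $n_0$ episodes, starting with $b_1=0$.

- While $(s,h)$ has been visited $i-1$ times in the block, offer a bounty $8Hn_0/i$ on every action at $(s,h)$, an additional $b_i$ on $a$, and nothing elsewhere.
- At the $i$-th visit, set $\sigma_i=1$ if the agent takes $a$ and $\sigma_i=-1$ otherwise. Let $b_{i+1}$ be $b_i-\sigma_iH/\sqrt i$ clipped to $[0,H]$.

If the block has $N$ visits, let $\hat g(z)$ be the average of $b_1,\dots,b_N$ (zero if $N=0$), and let $\hat\omega(z)=(N+L)/n_0$. For each grid point define
$$\varrho_j=k_j+m^{-3/2},\qquad w_j=\min\{1,\varrho_j/\sqrt{\hat\omega}\},\qquad \ell_j=(\hat g-16Hw_j)_+ .$$

**Proposition 4.3.** *This phase has regret $O(dHL^2m^3)$. Fix $j$ and $y\in(0,1]$ with $y\le2k_j$ and $\epsilon\le2Hy^2$. If the phase is completed, then $(\ell_j,w_j)$ is a $(y,\varrho_j)$-window with probability at least $1-\delta/2$.*

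The proof is in Appendix A.5.

### 4.3 Combining the Learners

*Proof of Theorem 4.1.* Run the phase of Section 4.2. If the $T$ episodes end during it, Proposition 4.3 already gives the bound.

Otherwise create learners $j=1,\dots,J$, where learner $j$ uses $(\ell_j,w_j)$ and the rule $\theta_i=\theta_{k_j}(\Gamma_i)$. Add a learner $0$ that always posts $p=0$, and put $k_0=\varrho_0=1$. Let
$$B_j(n)=\frac{2\Lambda}{k_j}\big(\varrho_j\sqrt{nL}+L\big).$$
If learner $j$ has earned a total of $Y$ in $n$ episodes, its index is $(Y+B_j(n))/n$, or $+\infty$ if $n=0$. Assign each episode to a learner with the largest index.

We claim that, with probability at least $1-\delta$, some fixed learner has index at least $\mathrm{OPT}-5H/m^2$ at all times. In the first case of Lemma 3.3, learner $0$ has conditional expected payoff at least $\min_\mu\langle\mu,r_P\rangle=f(1)$, and the claim follows from Azuma's inequality. In the second case, take the pair $(j,y)$ of that lemma. Propositions 4.3 and 4.2, Lemma 3.2 and $y\ge k_j/2$ show that the payoffs of learner $j$ satisfy
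$$\sum_{i\le n}R_i\ge n\Big(f(y)-\frac H{m^2}\Big)-B_j(n)\ge n\Big(\mathrm{OPT}-\frac{5H}{m^2}\Big)-B_j(n)$$
for all $n$. This proves the claim.

Now consider any learner $j$, and let $n_j$ be its final number of episodes. When it was last selected, its index was at least $\mathrm{OPT}-5H/m^2$. Its earlier episodes therefore have regret at most $5Hn_j/m^2+B_j(n_j)$, and its last has regret at most $3KH$. By Cauchy–Schwarz, the regret after the first phase is at most
$$\frac{5HT}{m^2}+3KH(J+1)+2\Lambda\sqrt{LT\sum_j(\varrho_j/k_j)^2}+2\Lambda L\sum_j\frac1{k_j}.$$
Since $k_j\ge j/m^2$, we have $\sum_j1/k_j=O(m^2L)$ and
$$\sum_j(\varrho_j/k_j)^2\le2(J+1)+2m^{-3}\sum_{j\ge1}\frac{m^4}{j^2}=O(mL).$$
Including the first phase, the regret is $O(\Lambda L^2T^{3/5})$, and $\Lambda=O(S^2A^{3/2}H^3)$. Each episode needs one backward induction and one scan of the indices. $\square$

**Remark** The regret never exceeds $O(dHL^2m^3+KHT)$. Taking $\delta=1/T$ therefore gives the same rate in expectation.

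### 4.4 Known Tolerance

When $\epsilon$ is known, one learner suffices. It tracks a target payoff $Z_t$ and uses $\theta_t=\epsilon/(\epsilon+(\Gamma_t-Z_t)_+)$. Appendix A.6 specifies $Z_t$ and proves the following.

**Theorem 4.4.** *If $\epsilon>0$ is known while $P,r_P,r_A$ are not, there is an algorithm using $O(S^2AH)$ operations per episode such that, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)=O\Big(S^2A^{3/2}H^3L\sqrt{(1+H/\epsilon)\,T}\Big).$$

## 5 Limits of Learning

We return to the introductory example, with $S=H=1$. For $\beta\in[1/8,1/4]$, let
$$D_\beta=16\beta^2\in[1/4,1],\qquad \epsilon_\beta=(4\beta-1/4)^2\in[1/16,9/16].$$
In instance $\beta$, the rewards $(r_P,r_A)$ are $(1,0)$ for work and $(0,1-D_\beta)$ for shirking, and the tolerance is $\epsilon_\beta$. The principal's reward is deterministic and known.

The *margin* of a scheme is $x=1-p(\text{work})+p(\text{shirk})$. The agent prefers work by $D_\beta-x$. If it works with probability $q$, the principal earns $qx-p(\text{shirk})$.

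For $0\le\gamma<1/16$, put $\lambda=1/16-\gamma$. Let $q_\gamma$ be the response that works with probability $1$ if $x\le\lambda$, and with probability $\lambda/x$ otherwise. It holds the principal to at most $1/16-\gamma$. Let $E_\beta(x)$ be the agent's loss under $q_\gamma$ minus $\epsilon_\beta$. In the three ranges below, the loss is $0$, $(1-\lambda/x)(D_\beta-x)$ and $\lambda(1-D_\beta/x)$ respectively. Hence
$$E_\beta(x)\ \begin{cases}=-\epsilon_\beta,& x\le\lambda,\\ =\big[\gamma(D_\beta-x)-(x-\beta)^2\big]/x,&\lambda<x\le D_\beta,\\ \le-\beta^2/x,&x>D_\beta .\end{cases}\tag{5.1}$$

So $q_0$ is always IC, and $q_\gamma$ is IC whenever $|x-\beta|\ge\sqrt\gamma$. At $x=\beta$, the response $q_0$ makes the constraint tight, so the agent cannot work less. Thus $\mathrm{OPT}=1/16$ in every instance, and it is attained only at margin $\beta$. Since $q_0$ does not depend on $\beta$, *no amount of data need reveal the optimal scheme*.

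The next proof uses the standard hidden-bump argument (see Kleinberg & Leighton, 2003). The same exponent arises in pricing with twice-differentiable demand (Wang et al., 2021).

**Theorem 5.1.** *For every possibly randomized algorithm and every $T$, there are an instance $\beta$ and a memoryless $\epsilon_\beta$-IC agent with $\mathbb E\,\mathrm{Reg}(T)\ge T^{3/5}/2500$.*

*Proof.* Let $n=\lfloor T^{1/5}\rfloor+1\in[2,2T^{1/5}]$ and $\gamma=1/(16n)^2$. Split $(1/8,1/4)$ into $n$ disjoint open intervals $I_i$ of radius $\sqrt\gamma$, with centers $\beta_i$. Agent $i$ uses $q_0$ when $x\in I_i$ and $q_\gamma$ otherwise. It is IC in instance $\beta_i$. If $T_i$ counts the episodes with margin in $I_i$, the expected regret against agent $i$ is at least $\gamma\,\mathbb E_i[T-T_i]$.

Let $\mathbb P_0$ be the law of the interaction when $q_\gamma$ is always used. Choose $i$ with $\mathbb E_0T_i\le T/n$. On $I_i$ we have $q_0\in[1/4,1/2]$ and $|q_0-q_\gamma|\le8\gamma$. The Bernoulli divergence $\mathrm{kl}(q_\gamma,q_0)$ is then at most $(8\gamma)^2/(3/16)\le342\gamma^2$. By the chain rule,
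$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le342\gamma^2T/n\le342/16^4 .$$
Pinsker's inequality bounds the total variation distance by $0.06$, so $\mathbb E_iT_i\le0.56T$. The expected regret is at least $0.44\gamma T\ge T^{3/5}/2500$. $\square$

**Theorem 5.2.** *Suppose the agent need only keep its expected total loss over the $T$ episodes at most $\epsilon T$. Then every algorithm has expected regret at least $T/256$ against some such agent in instance $\beta=1/8$ or $\beta=1/4$.*

*Proof.* Let the agent always use $q_\gamma$ with $\gamma=1/256$. The expected regret is at least $T/256$, and the interaction has the same law in both instances.

We claim that $E_{1/8}(x)+E_{1/4}(x)\le0$ for all $x$. By (5.1):

- For $\lambda<x\le1/4$, this follows from $(x-\frac18)^2+(x-\frac14)^2\ge\frac1{128}=2\gamma$.
- For $1/4<x\le1$, the sum is at most $(\gamma-\frac1{64})/x<0$.
- Elsewhere both terms are negative.

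Summing over episodes and taking expectations, the agent meets its constraint in at least one of the two instances. $\square$

## 6 Conclusion

A principal with no prior information can match the robust value of a fully informed one, even when the optimal scheme cannot be identified. The minimax regret is $\tilde\Theta(T^{3/5})$, and it is attained in polynomial time. We have not optimized the dependence on $S,A,H$. Our first phase offers large bounties, although their total cost is small. Whether bounded subsidies give the same rate uniformly in $\epsilon$ remains open.

## A Appendix

### A.1 Technical Lemmas

**Lemma A.1.** *Let $X_i\in[0,1]$ be adapted, with conditional means $\bar X_i$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-L}$:*
$$\sum_{i\le n}X_i\le2\sum_{i\le n}\bar X_i+L,\qquad\qquad\sum_{i\le n}\bar X_i\le2\sum_{i\le n}X_i+2L .$$

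*Proof.* Both $\exp\sum_i(X_i-2\bar X_i)$ and $\exp\sum_i(\bar X_i/2-X_i)$ are supermartingales, because $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. Apply Ville's inequality. $\square$

We also use Freedman's (1975) inequality in the following form. A sum of $n$ martingale differences, each bounded by $b$ and with conditional variance at most $v$, has absolute value at most $\sqrt{2nvL}+bL$ with probability at least $1-2e^{-L}$.

The next lemma combines standard arguments of Zinkevich (2003) and Duchi et al. (2011).

**Lemma A.2.** *Let $I$ be a closed interval of length $D$, let $x_1\in I$, and let $a_i=(\sum_{i'\le i}u_{i'}^2)^{1/2}$ for real numbers $u_i$. Let $x_{i+1}$ be $x_i-Du_i/a_i$ clipped to $I$. For every monotone sequence $q_i\in I$ and all $n'<n$,*
$$\sum_{i=n'+1}^nu_i(x_i-q_i)\le3Da_n .$$

*Proof.* Terms with $a_i=0$ vanish. For the others, clipping does not increase the distance to $q_i$, so
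$$u_i(x_i-q_i)\le\frac{a_i}{2D}\big[(x_i-q_i)^2-(x_{i+1}-q_i)^2\big]+\frac{Du_i^2}{2a_i}.$$
Replace $(x_{i+1}-q_i)^2$ by $(x_{i+1}-q_{i+1})^2$, taking $q_{n+1}=q_n$. This costs at most $a_n\sum_i|q_{i+1}-q_i|\le Da_n$ in total. Summation by parts then bounds the first terms by $Da_n/2$. The last terms sum to at most $Da_n$, since $u_i^2/a_i\le2(a_i-a_{i-1})$. $\square$

### A.2 Proof of Lemma 2.2

(a) $G$ is a minimum of nonnegative affine functions with slopes in $[-2H,0]$. Taking $\mu=\mu^*$ gives $G\le H$.

If $\epsilon=0$, take $y^*=0$. Otherwise let $y_0=\min\{1,\sqrt{\epsilon/(2H)}\}$. For $y<y_0$,
$$f(y_0)-f(y)\ge(y_0-y)\Big(\frac{\epsilon}{yy_0}-2H\Big)\ge0 .$$
So $f$ has a maximizer $y^*\in[y_0,1]$. In both cases the stated inequality holds because $G$ is $2H$-Lipschitz and $f-G$ is nondecreasing.

(b) Let $C(s,h)$ be the minimum expected total cost from $(s,h)$ for the cost vector $yr_P+(1-y)g$. Every state has an action with $g=0$, so $0\le C(s,h)\le y(H-h)$. Define
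$$p_y(z)=yr_P(z)+(1-y)g(z)+\sum_{s'}P(s'|z)C(s',h+1)-C(s,h).$$
Then $-2Hy\le p_y-g\le Hy$. By the Bellman equation, $p_y\ge0$ and $\min_\mu\langle\mu,p_y\rangle=0$.

Telescoping shows that $\langle\mu,r_A+g\rangle$ and $\langle\mu,p_y-yr_P-(1-y)g\rangle$ are constant on $M$. Hence $V_A^{p_y}=yW+c_y$ for some constant $c_y$. Equivalently,
$$\langle\mu,p_y\rangle=\langle\mu,r_P\rangle-(1-y)W(\mu)+c_y .$$
Minimizing over $\mu$ gives $G(y)=(1-y)W(\mu^*)-c_y=V_P^{p_y}(\mu^*)$. $\square$

### A.3 Proof of Lemma 3.3

If $y^*\ge1-2/m^2$, the first case holds by Lemma 2.2(a). Otherwise $y^*<1$, so $\epsilon\le2H(y^*)^2$. Every positive $y$ in $I=[y^*,y^*+2/m^2]$ then satisfies the first and last required conditions.

For $0\le y<y'\le1$, using $1-e^{-x}\le x$,
$$\chi(y')-\chi(y)\ge e^{G(y)/(4H)}\Big[(y'-y)-\frac{G(y)-G(y')}{4H}\Big]\ge\frac{y'-y}2 .$$
Thus $\chi(I)$ is a closed subinterval of $[0,2]$ of length at least $1/m^2$.

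We have $k_1=1/m^2$ and $k_{j+1}=(1+1/m)k_j+1/m^2$. So the part of $[0,2]$ outside the intervals $[k_j,(1+1/m)k_j]$, $j\le J$, contains no closed interval of length $1/m^2$. Hence $\chi(y)$ lies in one of these intervals for some $y\in I$. Finally, $y\le\chi(y)\le2y$ gives $k_j/2\le y\le2k_j$. $\square$

### A.4 Proof of Proposition 4.2

We condition on everything before the learner is created, and index its episodes by $i$. They start at stopping times, so martingale inequalities apply. Terms for episodes that never occur are set to zero. The window satisfies
$$y\le4w(z),\qquad \omega(z)w(z)^2\le4\varrho^2,\qquad |p_i(z)-p_y(z)|\le2Kw(z).\tag{A.1}$$

**Concentration.** We use Hoeffding's inequality, the Chernoff bound $\Pr[N\,\mathrm{kl}(\hat P,P)>L]\le2e^{-L}$ for $N$ Bernoulli samples, and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. Except with probability $4SdTe^{-L}$, for all $i,z,s'$ with $N_i(z)\ge1$,
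$$|\hat r_i(z)-r_P(z)|\le\kappa_i(z),\qquad\Big|\sqrt{\hat P_i(s'|z)}-\sqrt{P(s'|z)}\Big|\le\sqrt{L/N_i(z)} .$$
Consequently $0\le P-\tilde P_i\le\min\{P,4\sqrt{PL/N_i}\}$. By Cauchy–Schwarz, for every function $\Phi\ge0$ on states,
$$H\kappa_i\le\tilde r_i-r_P\le3H\kappa_i,\qquad\sum_{s'}(P-\tilde P_i)(s'|z)\Phi(s')\le\kappa_i(z)\Big(\sum_{s'}P(s'|z)\Phi(s')^2\Big)^{1/2}.\tag{A.2}$$
These bounds also hold at unvisited triples. By Lemma A.1, except with probability $de^{-L}$,
$$N_{n+1}(z)\le2n\omega(z)+L\quad\text{for all }n,z.\tag{A.3}$$

Finally, consider the martingale differences
$$X_i=y\big(V_P^{p_i}(\mu_i)-R_i\big)+\langle\mu_i-\tau_i,\ p_i-p_y\rangle .$$
They satisfy $|X_i|\le10KH$. A trajectory has $H$ triples, so by (A.1) their conditional variance is at most
$$18y^2K^2H^2+8K^2H\sum_z\omega(z)w(z)^2=O(K^2d^2\varrho^2).$$
By Freedman's inequality, except with probability $2Te^{-L}$,
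$$\Big|\sum_{i\le n}X_i\Big|=O\big(dK(\varrho\sqrt{nL}+L)\big)\quad\text{for all }n\le T.\tag{A.4}$$
The failure probabilities sum to less than $\delta/2$. Assume that all these events hold.

**Optimism.** Fix an episode and drop the index $i$. Let a Markov policy have occupancy measures $\nu$ under $P$ and $\tilde\nu$ under $\tilde P$. Since $\tilde P\le P$, we have $\tilde\nu\le\nu\le\omega$. If $\Phi$ is the policy's value function under $P$ for a reward vector $\phi$, telescoping gives
$$\langle\nu-\tilde\nu,\phi\rangle=\sum_{z=(s,a,h)}\tilde\nu(z)\sum_{s'}(P-\tilde P)(s'|z)\,\Phi(s',h+1).\tag{A.5}$$
Apply this to the welfare-maximizing policy and $\phi=r_P-p$, for which $\Phi\le H$. By (A.2), the missing mass at $z$ is at most $\kappa(z)$. Therefore
$$V_P^p(\mu^*)\le\langle\tilde\nu,r_P+H\kappa-p\rangle\le\langle\tilde\nu,\tilde r-p\rangle\le\Gamma .$$

**Model error.** Let $\bar\mu$ be the occupancy measure of $\bar\pi$ under $P$. By optimism, Lemma 3.1 applies and gives
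$$y\big(f(y)-V_P^p(\mu)\big)-(y-\theta)(G(y)-\Gamma)\le\langle\mu-(1-\theta)\tilde\mu,\ p-p_y\rangle+(1-\theta)\mathcal E,\tag{A.6}$$
where $\mathcal E=\langle\tilde\mu-\bar\mu,p-p_y\rangle+y(\Gamma-V_P^p(\bar\mu))$. Since $\Gamma=\langle\tilde\mu,\tilde r-p\rangle$,
$$\mathcal E=y\langle\tilde\mu,\tilde r-r_P\rangle+\langle\bar\mu-\tilde\mu,\ p_y-(1-y)p-yr_P\rangle .$$
We have $\bar\mu\ge\tilde\mu$ and $p_y-(1-y)p\le p_y-\ell+y\ell\le36Hw$. Thus
$$\mathcal E\le12H\langle\tilde\mu,\kappa w\rangle+36H\langle\bar\mu-\tilde\mu,w\rangle .$$

Let $\Phi$ now be the value function of $\bar\pi$ under $P$ for the reward $w$. Let $\Pr(z'|z)$ be the probability of visiting a later triple $z'$ when $\bar\pi$ is followed after $z$. A policy can reach $z$ with probability $\omega(z)$ and then follow $\bar\pi$, so $\omega(z)\Pr(z'|z)\le\omega(z')$. By Jensen's inequality, Cauchy–Schwarz and (A.1),
$$\sum_{s'}P(s'|z)\Phi(s',h+1)^2\le H\sum_{z'}\Pr(z'|z)w(z')^2\le\min\Big\{H^2,\frac{4Hd\varrho^2}{\omega(z)}\Big\}\le4Hd\,w^\circ(z)^2\le16Hd\,w(z)^2 .$$
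Now (A.5) and (A.2) give $\langle\bar\mu-\tilde\mu,w\rangle\le4\sqrt{Hd}\,\langle\tilde\mu,\kappa w\rangle$. Hence $\mathcal E\le\langle\tilde\mu,e\rangle$, where $e=K\kappa w$.

**Moving the comparator.** Restore the index. Substituting $(1-\theta_i)\tilde\mu_i=\tau_i-u_i$ into (A.6) yields
$$y\big(f(y)-R_i\big)-(y-\theta_i)(G(y)-\Gamma_i)\le X_i+\big\langle u_i,\ p_i-(p_y+e_i)\big\rangle+\langle\tau_i,e_i\rangle .$$
We sum over $n'<i\le n$. The first term is bounded by applying (A.4) at $n$ and at $n'$.

For the second term, each coordinate of $p_y+e_i$ is nonincreasing in $i$. It lies in the box because $32H+K\le2K$. Also $u_i(z)^2\le\tau_i(z)+\omega(z)$. By Lemma A.2, (A.3) and (A.1), the sum is at most
$$6K\sum_zw(z)\sqrt{3n\omega(z)+L}=O\big(dK(\varrho\sqrt n+\sqrt L)\big).$$

For the third term, summing $\kappa_i(z)$ over successive visits to each $z$ gives at most
$$K\sum_zw(z)\Big(1+8\sqrt{SL\,N_{n+1}(z)}\Big)=O\big(dK\sqrt S(\varrho\sqrt{nL}+L)\big).$$
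Adding the three bounds proves the proposition. $\square$

### A.5 Proof of Proposition 4.3

The bounties in a block total at most $8Hn_0(1+\ln T)$. The extra payments total at most $Hn_0$, and $\mathrm{OPT}\le H$. Summing over the $d$ blocks gives the regret bound.

Now fix $z=(s,a,h)$ and drop $z$ and $j$ from the notation. Note that $\varrho=k+\sqrt{L/n_0}$ and $\epsilon\le\min\{2H,8Hk^2\}$. We apply Lemma A.1 three times per block, so the total failure probability is at most $3de^{-L}\le\delta/2$.

**Reachability.** Each episode visits $(s,h)$ with probability at most $\omega$. So $N\le2n_0\omega+L$, that is, $\hat\omega\le2\omega+2L/n_0$.

The agent's value of any policy is the bounty times the visit probability, plus a number in $[0,2H]$. Since $\epsilon\le2H$, an IC response to the bounty $8Hn_0/i$ visits with probability at least $\omega-i/(2n_0)$. If $N+1\le n_0\omega$, this probability is at least $\omega/2$ throughout the block, and Lemma A.1 gives $n_0\omega/2\le2N+2L$. Otherwise $n_0\omega<N+1$. In both cases $\omega\le4\hat\omega$, so $w\le2w^\circ$.

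If $\hat\omega\ge4L/n_0$, the upper bound on $\hat\omega$ gives $\hat\omega\le4\omega$, so $w\ge w^\circ/2$. Otherwise $\sqrt{\hat\omega}<2\varrho$, so $w\ge1/2\ge w^\circ/2$.

**Accuracy.** Let $\xi_i\in[0,2H]$ be the gap $\overline V_A-\overline Q_A$ of the action taken at the $i$-th visit, computed under the scheme then posted. The agent's loss in an episode is the expected sum of these nonnegative gaps along its trajectory. Each episode therefore contributes at most $\epsilon$ to $\sum_i\xi_i$ in conditional expectation. Lemma A.1 gives
$$\sum_i\xi_i\le2n_0\epsilon+2HL\le16Hn_0k^2+2HL .$$

No subsidy is paid after step $h$. Hence $\xi_i=(g-b_i)_+$ if $\sigma_i=1$, and $\xi_i\ge(b_i-g)_+$ if $\sigma_i=-1$. In both cases $|b_i-g|\le\sigma_i(b_i-g)+2\xi_i$. For $N\ge1$, Lemma A.2 now gives
$$|\hat g-g|\le\frac{3H}{\sqrt N}+H\,\frac{32n_0k^2+4L}{N}.$$
We also always have $|\hat g-g|\le H$. If $N>L$, then $N\ge n_0\hat\omega/2$, and $\min\{1,x\}\le\sqrt x$ yields
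$$|\hat g-g|\le H\,\frac{3+2\sqrt L+k\sqrt{32n_0}}{\sqrt N}\le H\varrho\sqrt{\frac{32n_0}N}\le\frac{8H\varrho}{\sqrt{\hat\omega}} .$$
If $N\le L$, then $w\ge1/2$. In both cases $|\hat g-g|\le8Hw$.

Finally, $y\le2k\le2\varrho$ implies $y\le2w^\circ\le4w$. Lemma 2.2(b) then gives $|p_y-g|\le8Hw$, so $|p_y-\hat g|\le16Hw$. Since $p_y\ge0$ and $\hat g\le H$, we obtain $0\le p_y-\ell\le32Hw$ and $0\le\ell\le H$. $\square$

### A.6 Proof of Theorem 4.4

Let $y_0=\min\{1,\sqrt{\epsilon/(2H)}\}$ and $B=2\Lambda L/y_0+3KH$. Run one learner with $\ell\equiv0$, $w\equiv1$ and
$$\theta_t=\frac{\epsilon}{\epsilon+(\Gamma_t-Z_t)_+},\qquad Z_1=H+1,\qquad Z_{t+1}=\frac1t\Big(\sum_{i\le t}R_i+3B\sqrt t\Big).$$
Put $y=y^*\ge y_0$, so that $f(y)=\mathrm{OPT}$. Since $0\le p_y\le3H$, the pair $(\ell,w)$ is a $(y,1)$-window. Assume the event of Proposition 4.2.

Suppose $Z_t\le\mathrm{OPT}$, and let $G'=Z_t+\epsilon(1-y)/y$. As a function of $\Gamma_t$, the value $\theta_t$ is nonincreasing and equals $y$ at $G'$. So $(y-\theta_t)(G'-\Gamma_t)\le0$. As $G(y)-G'=\mathrm{OPT}-Z_t\ge0$, it follows that
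$$(y-\theta_t)(G(y)-\Gamma_t)\le y(\mathrm{OPT}-Z_t).$$
By Proposition 4.2, if $Z_t\le\mathrm{OPT}$ for all $n'<t\le n$, then
$$\sum_{t=n'+1}^n(Z_t-R_t)\le\frac{2\Lambda L}{y_0}\sqrt n .\tag{A.7}$$

We prove $\mathrm{Reg}(n)\le4B\sqrt n$ by strong induction. Let $n'\le n$ be the last episode with $Z_{n'}>\mathrm{OPT}$, which exists because $Z_1>H$. The definition of $Z_{n'}$ gives $\mathrm{Reg}(n'-1)\le3B\sqrt{n'-1}$. Hence $\mathrm{Reg}(n')\le3B\sqrt{n'}+3KH$.

For $n'\le t<n$, the induction hypothesis gives
$$\mathrm{OPT}-Z_{t+1}=\frac{\mathrm{Reg}(t)-3B\sqrt t}{t}\le\frac B{\sqrt t}\le3B\big(\sqrt{t+1}-\sqrt t\big).$$
Adding these bounds and (A.7),
$$\mathrm{Reg}(n)\le3B\sqrt n+3KH+\frac{2\Lambda L}{y_0}\sqrt n\le4B\sqrt n .$$
Taking $n=T$ proves the theorem. $\square$
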